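# Smoothness Guarantees for Sink Equilibria: An Extension Theorem and the Limits of Memoryless Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-interested agents need not reach a Nash equilibrium, and their long-run behavior is then described by a sink equilibrium. Smoothness, the standard tool for bounding the price of anarchy, is known to fail for the sink equilibria of the uniform best response process. We show that it succeeds when agents switch to better actions at rates proportional to their gains. First, in every finite game, these sink equilibria have no aggregate regret against the full-support distributions from which agents draw candidate actions. A smoothness bound certified by those distributions therefore extends to sink equilibria without loss. Second, consider any $(\lambda,\mu)$-smooth game with at most $m$ actions per agent and nonnegative utilities whose sum is at most the welfare. When rates equal gains, the price of sinking is at least $\lambda/(\mu+\kappa_m)$, where $\kappa_2=1$ and $\kappa_m\sim m/(e\ln m)$, for any number of agents. Third, for fixed $\mu>\lambda>0$, the order $(\ln m)/m$ is optimal on this class among all common, label-neutral protocols that depend only on an agent's current action and current payoff vector.

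## I. Introduction

Efficiency guarantees for multi-agent systems are usually proved at Nash equilibrium. In a potential game this is justified, since selfish improvements must eventually stop. When agents compete, or disagree about the value of a shared task, improvements can cycle forever. Goemans, Mirrokni and Vetta [1] proposed evaluating such systems at their *sink equilibria*, the stationary distributions of the improvement process. The worst ratio of the resulting welfare to the optimum is the *price of sinking*.

**Can the arguments that bound the price of anarchy also bound the price of sinking?** Most of these arguments are instances of smoothness [2], and the evidence has been negative. Valid utility games [3] have price of anarchy at least $1/2$, but their price of sinking can be of order $1/n$ with $n$ agents [1]. Konda, Chandan and Marden [4] showed that smoothness alone guarantees nothing. They recovered a guarantee when every utility is close to the welfare, and identified its decay with $n$ as the remaining difficulty. No-regret learning does inherit smoothness bounds [2], but it uses the history of play. **How much welfare can agents guarantee when they respond only to the present?**

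We answer these questions by considering how quickly agents act on an improvement. In the *gain process*, an agent moves to a better action at a rate proportional to its gain. Call a game *budgeted* if its utilities are nonnegative and sum to at most the welfare. Our results are as follows.

1. In every finite game, the gain process has no long-run aggregate regret against the full-support distributions from which agents draw candidate actions. If the game is $(\lambda,\mu)$-smooth with respect to these distributions, the price of sinking is at least $\lambda/\mu$ (Theorem 1).
2. In every budgeted $(\lambda,\mu)$-smooth game with at most $m$ actions per agent, the gain process with unit weights has price of sinking at least $\lambda/(\mu+\kappa_m)$, where $\kappa_m\sim m/(e\ln m)$ (Theorem 2). In contrast, for $\mu>\lambda>0$, the uniform best and better response processes have no positive guarantee on this class even when $m=2$ (Proposition 3).
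3. For fixed $\mu>\lambda>0$ and large $m$, every neutral memoryless protocol shared by the agents has price of sinking $O(\lambda\ln m/m)$ in some budgeted smooth game (Theorem 3). This includes noisy protocols such as logit response.

The positive results need neither a potential function nor a bound on misalignment. They also hold for finite time averages, with an explicit error that does not involve a mixing time.

The closest guarantees for sink equilibria are those of [1] and [4]. Other results on improvement dynamics assume an exact or approximate potential [2], [5]. Bachrach et al. [6] lose only a factor logarithmic in $n$, but require coalitional moves and coalitional smoothness. Gain-proportional switching is due to Smith [7], and general revision protocols are treated in [8]. Apart from ties, the jump chain of the unit-weight gain process is the Markov chain proposed as a solution concept by Papadimitriou and Piliouras [9]; see also [10]. Our analysis uses the holding times as well as the jumps. Its starting point is a fact from statistical physics: in steady state, the mean entrance rate of a jump process is at least its mean escape rate [11]. To our knowledge, this fact has not been used to bound welfare in games.

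Section II gives the model and two applications. Section III proves the guarantees, and Section IV proves the matching impossibility result. Section V treats best responses, and Section VI concludes. Proofs for the applications are in the Appendix.

## II. Preliminaries

A game $G$ has agents $\mathcal I=\{1,\dots,n\}$, finite action sets $\mathcal A_i$, utilities $U_i:\mathcal A\to\mathbb R$ and a welfare function $W:\mathcal A\to\mathbb R_{\ge0}$, where $\mathcal A=\prod_i\mathcal A_i$. We fix a maximizer $a^{\rm opt}$ of $W$ and assume that $W^*=W(a^{\rm opt})>0$. We write $S(a)=\sum_iU_i(a)$ and $x^+=\max(x,0)$. For a distribution $\nu_i$ on $\mathcal A_i$, the expected utility of playing $\nu_i$ against $a_{-i}$ is $U_i(\nu_i,a_{-i})$.

Play follows a continuous-time Markov chain on $\mathcal A$ in which one agent moves at a time. The rate from $a$ to $b\neq a$ is $q(a,b)$, and we set $q(a,a)=0$.

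**Definition 1.** A *sink equilibrium* is a stationary distribution supported on a single closed communicating class of the chain. With $\mathrm{SE}$ the set of sink equilibria, the *price of sinking* is
$$\mathrm{PoSE}(G)=\min_{\sigma\in\mathrm{SE}}\mathbb E_\sigma[W]/W^*.$$

Every stationary distribution $\sigma$ is a mixture of sink equilibria, so $\mathrm{PoSE}(G)\le\mathbb E_\sigma[W]/W^*$. We often use *flow balance*: under a stationary distribution, every set of joint actions is entered and left at the same expected rate.

In the *uniform best response process*, each agent revises at rate $1$ and chooses uniformly from its set $\mathrm{Br}_i(a)$ of best responses. In the *uniform better response process*, it chooses uniformly among the actions at least as good as its current one. These are the processes of [4], written in continuous time.

**Definition 2.** Given weights $\omega_i(y)>0$, the *gain process* has rates
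$$q\big(a,(y,a_{-i})\big)=\omega_i(y)\,\big(U_i(y,a_{-i})-U_i(a)\big)^+ .$$
It has *unit weights* if $\omega_i\equiv1$, and *proposals* $\nu$ if each $\omega_i$ is a probability distribution $\nu_i$.

Every move is a strict improvement, and the absorbing states are exactly the pure Nash equilibria. With proposals, there is a simple discrete-time version. Choose an agent uniformly, draw $y\sim\nu_i$, and switch with probability equal to the positive part of the gain divided by a common upper bound on all gains. This version has the same stationary distributions.

The following two examples illustrate the guarantees of Section III.

**Example 1 (Radio Signalling).** This setting is taken from [4]. Each agent selects one of $k\ge2$ channels. The welfare is the avoided interference
$$W(a)=\sum_{j,l:\,a_j\ne a_l}w_{jl},\qquad w_{jl}\ge0.$$
The utility of agent $i$ is the same sum evaluated with its own estimates $w^i_{jl}\in[\alpha w_{jl},w_{jl}/\alpha]$, where $0<\alpha\le1$. For two channels and uniform best responses, the bound in [4] is $1/(3\alpha^2+(1-\alpha^2)n)$.

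**Proposition 1.** *Under the gain process with uniform proposals, $\mathrm{PoSE}(G)\ge\alpha^2(1-1/k)$ for every $n$.*

*Proof.* See the Appendix. ∎

**Example 2 (Bidding Cycles).** A generalized first-price auction sells advertising slots with click rates $\theta_1\ge\dots\ge\theta_n\ge0$. Agent $i$ has an integer value $v_i\ge2$ per click and bids $a_i\in\{1,\dots,v_i-1\}$. Slots are assigned in order of bids, with ties broken in a fixed order. In slot $j$, agent $i$ receives utility $\theta_j(v_i-a_i)$ and contributes $\theta_jv_i$ to the welfare. Persistent bidding cycles have been observed in auctions of this format [12].

**Proposition 2.** *Under the gain process with uniform proposals, $\mathrm{PoSE}(G)\ge1/2$ for any number of agents and bids.*

*Proof.* See the Appendix. ∎

## III. Main Results

We use the form of smoothness in [4]. For $\mu\ge\lambda>0$, a game is *$(\lambda,\mu)$-smooth* if, for all $a$,
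$$\sum_i\big(U_i(a)-U_i(a_i^{\rm opt},a_{-i})\big)\le\mu W(a)-\lambda W^*. \tag{1}$$
It is *$(\lambda,\mu)$-smooth with respect to $\nu$* if (1) holds with $\nu_i$ in place of $a_i^{\rm opt}$. Such randomized deviations are standard in the analysis of auctions [13], [14]. Either condition gives welfare at least $(\lambda/\mu)W^*$ at every Nash equilibrium.

Recall that a game is *budgeted* if $U_i\ge0$ and $S\le W$. Valid utility games with monotone submodular welfare are budgeted and $(1,2)$-smooth [2], [3].

The counterexample in [4] uses negative utilities, so it is not budgeted. We first show that the uniform processes fail on budgeted games too. The next lemma lets us construct counterexamples without specifying a welfare function. When every agent has an action labeled $0$, write
$$V(a)=\sum_iU_i(0,a_{-i}).$$

**Lemma 1.** *Let $\mu>\lambda>0$, and suppose each agent's rates depend only on $a_i$ and $U_i(\cdot,a_{-i})$. Let $G_0$ have nonnegative utilities with $S\le M$ everywhere, and a stationary distribution with $\mathbb E[V]\ge R$, where $M,R>0$ and*
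$$\frac MR<\min\Big\{\frac14,\ \frac1{2\lambda},\ \frac{\mu-\lambda}{2\lambda}\Big\}.$$
*Then some budgeted $(\lambda,\mu)$-smooth game $G$, formed from independent copies of $G_0$, has $\mathrm{PoSE}(G)\le3\lambda M/R$.*

*Proof.* Take $N$ copies, and let $S$ and $V$ now denote totals over the copies. Put $w=NR/(2\lambda)$. Define $W(\mathbf 0)=w$ and
$$W(a)=\max\Big\{S(a),\ \frac{\lambda w+S(a)-V(a)}{\mu}\Big\}\qquad(a\ne\mathbf 0).$$
We have $V\ge0$ and $S\le NM<\min(1,\mu-\lambda)\,w$. Hence $\mathbf 0$ is the unique optimum and the game is budgeted. The left side of (1) is $S-V$, so (1) holds by construction for $a\ne\mathbf 0$. At $\mathbf 0$ it reads $0\le(\mu-\lambda)w$.

Suppose that $V(a)\ge3NR/4$. Then $a\ne\mathbf 0$, because $V(\mathbf 0)=S(\mathbf 0)<NR/4$. Also $\lambda w+S(a)-V(a)\le0$, so $W(a)\le NM$. The product of the given stationary distributions is stationary, and under it $V\ge3NR/4$ with probability tending to $1$ as $N\to\infty$. Thus $\mathbb E[W]/w\le2\lambda M/R+o(1)$. ∎

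**Proposition 3.** *Let $\mu>\lambda>0$. Under either uniform process, the infimum of the price of sinking over budgeted $(\lambda,\mu)$-smooth games with two actions per agent is $0$.*

*Proof.* All actions are in $\{0,1\}$. Take $K$ leaders, each with its own team of $4K$ followers. Let $\delta_j$ be the sum modulo $2$ of the actions of leader $j$ and its team. Leader $j$ receives $1$ if $\delta_j$ is the only nonzero coordinate of $\delta$. Each of its followers receives $1/(4K^2)$ if $\delta_j=0$. All other payoffs are zero, so $S\le2$.

Only the leader changes $\delta_j$ from $0$ to $1$, and it does so at rate at most $1$. The followers change it back at total rate at least $2K$. Flow balance gives $\Pr(\delta_j=1)\le1/(2K)$, and so $\Pr(\delta=0)\ge1/2$.

When $\delta=0$, every leader would receive $1$ from its other action. After exchanging the two labels for all leaders if necessary, we therefore have $\mathbb E[V]\ge K/4$. For large $K$, Lemma 1 gives a price of sinking at most $24\lambda/K$. ∎

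In this example, agents with almost nothing at stake react as quickly as everyone else. The gain process rules this out, which leads to our two guarantees. Let $p_t$ be the law of the process at time $t$, and write
$$\langle f\rangle=\frac1T\int_0^T\mathbb E_{p_t}[f]\,dt .$$

**Theorem 1.** *Let $G$ be any finite game, and let $\nu=\prod_i\nu_i$ have full support. Under the gain process with proposals $\nu$, for every initial law $p_0$ and every $T>0$,*
$$\Big\langle\sum_i\big(U_i(\nu_i,a_{-i})-U_i(a)\big)\Big\rangle\le\frac{\mathrm{KL}(p_0\|\nu)}{T}. \tag{2}$$
*In particular, every sink equilibrium $\sigma$ satisfies*
$$\mathbb E_\sigma\sum_iU_i(a)\ \ge\ \mathbb E_\sigma\sum_iU_i(\nu_i,a_{-i}). \tag{3}$$
*If $G$ is $(\lambda,\mu)$-smooth with respect to $\nu$, then $\mathrm{PoSE}(G)\ge\lambda/\mu$.*

In a general smooth game, the useful deviation is $a_i^{\rm opt}$, which the agents do not know. The second theorem covers this case. For $m\ge2$, let $\kappa_m\ge1$ be the solution of
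$$e\,\kappa_m\ln\kappa_m=m-2 .$$

**Theorem 2.** *Let $G$ be budgeted and $(\lambda,\mu)$-smooth, with at most $m$ actions per agent. Under the gain process with unit weights, for every initial law and every $T>0$,*
$$\langle W\rangle\ge\frac{1}{\mu+\kappa_m}\Big(\lambda W^*-\frac{n(1+\ln m)}{T}\Big).$$
*In particular, $\mathrm{PoSE}(G)\ge\lambda/(\mu+\kappa_m)$.*

We have $\kappa_2=1$, $\kappa_{10}<3$ and $\kappa_m\sim m/(e\ln m)$. Thus monotone valid utility games have price of sinking at least $1/3$ with two actions and at least $1/5$ with ten, for any number of agents.

The forward equation gives, for every function $g$,
$$\Big\langle\sum_bq(a,b)\big(g(b)-g(a)\big)\Big\rangle=\frac{\mathbb E_{p_T}[g]-\mathbb E_{p_0}[g]}T. \tag{4}$$
The argument in [4] uses the stationary form of (4) with $g=W$, which requires utilities to be aligned with the welfare. We instead track the entropy $H(p)=-\sum_ap(a)\ln p(a)$. In steady state and with $c\equiv1$, the following lemma is the entrance-rate inequality of [11].

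**Lemma 2.** *For any finite Markov chain and any positive numbers $c(a,b)$,*
$$\Big\langle\sum_bq(a,b)\big(1+\ln c(a,b)\big)\Big\rangle\le\Big\langle\sum_bq(b,a)\,c(b,a)\Big\rangle+\frac{H(p_T)-H(p_0)}T .$$

*Proof.* For $t>0$, the support of $p_t$ is the set of states reachable from the support of $p_0$. This set is fixed and closed. Summing over its transitions,
$$\frac{d}{dt}H(p_t)=\sum_{a,b}p_t(a)q(a,b)\ln\frac{p_t(a)}{p_t(b)}.$$
Apply $1+\ln x\le x$ with $x=c(a,b)p_t(b)/p_t(a)$, multiply by $p_t(a)q(a,b)$, and sum over these transitions. This gives
$$\sum_{a,b}p_t(a)q(a,b)\big(1+\ln c(a,b)\big)-\frac d{dt}H(p_t)\le\sum_{a,b}p_t(b)q(a,b)c(a,b).$$
Extending the right side to all pairs only increases it. Integrate over $(0,T]$, using the continuity of $H(p_t)$ at $0$. ∎

*Proof of Theorem 1.* Take $c(a,b)=\nu(a)/\nu(b)$. For $b=(y,a_{-i})$,
$$q(a,b)=\nu_i(y)\big(U_i(b)-U_i(a)\big)^+,\qquad q(b,a)c(b,a)=\nu_i(y)\big(U_i(a)-U_i(b)\big)^+ .$$
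Since $x^+-(-x)^+=x$,
$$\sum_b\big(q(a,b)-q(b,a)c(b,a)\big)=\sum_i\big(U_i(\nu_i,a_{-i})-U_i(a)\big).$$
Put $g=-\ln\nu$. Then $\ln c(a,b)=g(b)-g(a)$ and $\mathrm{KL}(p\|\nu)=\mathbb E_p[g]-H(p)$. By Lemma 2 and (4), the left side of (2) is at most
$$\frac{\mathrm{KL}(p_0\|\nu)-\mathrm{KL}(p_T\|\nu)}T.$$
This proves (2), and taking $p_0=\sigma$ proves (3). Finally, (3) and the expectation of the smoothness inequality give $\mu\,\mathbb E_\sigma[W]\ge\lambda W^*$. ∎

*Proof of Theorem 2.* Write $\kappa=\kappa_m$. Set $c(a,b)=\kappa$ if the moving agent leaves its optimal action, and $c(a,b)=1/e$ otherwise. Let $F_{\rm out}$ and $F_{\rm in}$ be the time-averaged total rates at which agents leave and enter their optimal actions. The left side of Lemma 2 equals $(1+\ln\kappa)F_{\rm out}$.

Utilities are nonnegative, so $q((y,a_{-i}),a)\le U_i(a)$. There are at most $m-1$ choices of $y\ne a_i$, and at most one of them carries the weight $\kappa$. Therefore
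$$\sum_bq(b,a)c(b,a)\le\Big(\kappa+\frac{m-2}e\Big)S(a)\le\kappa(1+\ln\kappa)\,W(a).$$
Since $0\le H\le n\ln m$ and $\kappa\ge1$, Lemma 2 yields
$$F_{\rm out}\le\kappa\langle W\rangle+\frac{n\ln m}T.$$
Applying (4) to the number of agents at their optimal actions gives $F_{\rm in}\le F_{\rm out}+n/T$. On the other hand, by (1),
$$F_{\rm in}=\Big\langle\sum_i\big(U_i(a_i^{\rm opt},a_{-i})-U_i(a)\big)^+\Big\rangle\ge\lambda W^*-\mu\langle W\rangle .$$
These three inequalities prove the first claim. For the second, start from a sink equilibrium and let $T\to\infty$. ∎

Proportionality to the gain is essential for (3).

**Proposition 4.** *Suppose agents with two actions switch at rate $\varphi(s)>0$ when their gain is $s>0$, and never switch otherwise. If (3) holds with uniform $\nu$ in every two-action game, then $\varphi(s)/s$ is constant.*

*Proof.* Let $N_1$ agents receive $s$ when the sum of all actions is even, and let $N_2$ other agents receive $t$ when it is odd. All other payoffs are zero. The stationary probability of an even sum is $P=N_1\varphi(s)/(N_1\varphi(s)+N_2\varphi(t))$, and (3) reads
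$$(N_1s-N_2t)(P-1/2)\ge0 .$$
If $s/t\ne\varphi(s)/\varphi(t)$, choosing $N_2/N_1$ strictly between these numbers violates the inequality. ∎

## IV. Sink Equilibria from Arbitrary Protocols

We now show that the dependence on $m$ in Theorem 2 is unavoidable.

**Definition 3.** A *memoryless protocol* on $m$ actions assigns a finite rate $\rho_{xy}(v)\ge0$ to each pair of actions $x\ne y$ and each payoff vector $v\in\mathbb R^m$. Every agent $i$ switches from $a_i$ to $y$ at rate $\rho_{a_iy}(U_i(\cdot,a_{-i}))$. The protocol is *neutral* if relabeling the actions in $x$, $y$ and $v$ leaves the rate unchanged.

No continuity or monotonicity is assumed, and agents may move to worse actions. Both uniform processes, logit response and the unit-weight gain process are neutral memoryless protocols.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. For all $\mu>\lambda>0$, all $m\ge m_0(\lambda,\mu)$ and every neutral memoryless protocol on $m$ actions, some budgeted $(\lambda,\mu)$-smooth game $G$ with $m$ actions per agent satisfies*
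$$\mathrm{PoSE}(G)\le c_0\,\lambda\,\frac{\ln m}{m}.$$

Theorem 2 guarantees $(e-o(1))\lambda\ln m/m$. The gain process is therefore optimal for large $m$ up to an absolute constant factor, which we have not tried to optimize.

*Proof.* Put $\varepsilon=2^{-15}$ and assume $m\ge16/\varepsilon$. By Lemma 1, it suffices to construct a game with action sets $\mathbb Z_m$ and nonnegative utilities, together with a stationary distribution, such that
$$S\le2\log_2m+7\ \text{ everywhere},\qquad \mathbb E[V]\ge2^{-25}m. \tag{5}$$

In each of our games, an agent is *offered* at most one action, and its offer depends only on the actions of the others. It is paid $1$ if it plays the offered action and $0$ otherwise. Thus $S$ counts the paid agents, and $V$ counts the agents who are offered action $0$.

By neutrality, the protocol acts on these games through four numbers:

- $A$, the rate from any other action to the offered action;
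- $B$, the rate from the offered action to each other action;
- $C$, the rate from one non-offered action to each other non-offered action, when there is an offer;
- $D$, the rate from one action to each other action, when there is no offer.

The main case is
$$A>0,\qquad B\le\varepsilon A,\qquad D\le\varepsilon A,\qquad C\le\varepsilon mA. \tag{6}$$
Lemmas 3 and 4 below establish (5) when (6) holds and when it fails, respectively. This proves the theorem. ∎

The main construction is modeled on Maxwell's demon. A group of *workers* is repeatedly offered action $0$. A worker that accepts is paid until a group of *memory agents* has recorded its move. Only $O(\log m)$ memory agents need to be paid at any time. We use two standard devices: the parity checks of a double-error-correcting BCH code [15], and a random list-recoverable code (see [16]). The required properties of both are proved below.

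**Lemma 3.** *If (6) holds, there is a game satisfying (5).*

*Proof.* **Step 1: the checksum.** Choose $r$ with $4m\le2^r<8m$. Let $\mathbb F$ be the field with $2^r$ elements, and put $L=2r$, so that $|\mathbb F^2|=2^L$. There is one worker for each $t\in\mathbb F\setminus\{0\}$. Set $\xi_t=(t,t^3)\in\mathbb F^2$ and define the checksum
$$\chi(a)=\sum_{t:\,a_t=0}\xi_t .$$
For $s\ne t$, the sum $\xi_s+\xi_t$ is nonzero and determines $\{s,t\}$. Indeed, it determines $u=s+t\ne0$, and then $st$ through $s^3+t^3=u^3+ust$.

**Step 2: the memory.** There are $L$ cells, each with $d=\lfloor m/64\rfloor\ge m/128$ memory agents. Given maps $\psi_1,\dots,\psi_L:\mathbb F^2\to\mathbb Z_m$, say that cell $\ell$ *matches* $z$ if one of its members plays $\psi_\ell(z)$. Say that $z$ is *stored* if at least $L/2$ cells match it.

We claim that the maps can be chosen so that, at every joint action, at most $m$ elements are stored. Choose all values $\psi_\ell(z)$ independently and uniformly. Fix the set of actions played in each cell. Each such set has size at most $m/64$, so a given $z$ is stored with probability at most $2^L64^{-L/2}=4^{-L}$. These events are independent over $z$. There are at most $2^{mL}$ choices of the sets. Hence the probability that some choice stores $m+1$ elements is at most
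$$2^{mL}\,(2^L4^{-L})^{m+1}=2^{-L}<1 .$$
Fix maps with the claimed property.

**Step 3: the offers.** A member of cell $\ell$ is offered $\psi_\ell(\chi)$ if no other member of the cell plays that action. Otherwise it has no offer. At most one member of each cell is paid.

Say that worker $t$ *owns* $z$ if $z+\xi_t$ is stored and $z+\xi_s$ is not stored for any other worker $s$. Each $z$ has at most one owner. Let $\chi_{-t}$ be the checksum of the workers other than $t$. The offer to worker $t$ is:

- action $0$, if $t$ owns $\chi_{-t}+\xi_t$;
- otherwise action $1$, if $t$ owns $\chi_{-t}$;
- otherwise nothing.

No offer depends on the recipient's own action. A paid worker owns the current checksum, so at most one worker is paid. Thus $S\le L+1\le2\log_2m+7$.

**Step 4: workers move when the checksum is stored.** Call a worker's move into or out of action $0$ a *flip*. Suppose $\chi$ is stored. Call worker $t$ *blocked* if $\chi+\xi_t$ is stored, or if $\chi+\xi_t+\xi_s$ is stored for some worker $s\ne t$. All these elements differ from $\chi$. By Step 1, each of the at most $m-1$ other stored elements blocks at most three workers. At least $(4m-1)-3(m-1)\ge m$ workers are therefore unblocked.

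An unblocked worker $t$ owns $\chi+\xi_t$ and does not own $\chi$. It is thus offered $0$ if $a_t\ne0$, and offered $1$ if $a_t=0$. In both cases it flips at rate at least $A$.

Fix any stationary distribution. Let $\Phi$ be the expected total rate of flips, and let $P$ be the probability that $\chi$ is stored. We have shown that
$$\Phi\ge mAP\ge\tfrac12dAP. \tag{7}$$

**Step 5: the memory moves when the checksum is not stored.** Let $Z$ be the number of cells matching $\chi$. In a nonmatching cell, all $d$ members have an offer, so their moves create a match at rate $dA$. A memory move destroys a match only if exactly one member plays the matching action. That member is offered this action and leaves it at rate $(m-1)B$. A flip changes $Z$ by at most $L$, and other worker moves do not change it.

When $\chi$ is not stored, at least $L/2$ cells are nonmatching. The expected drift of $Z$ is zero, so
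$$0\ge\tfrac L2\,dA(1-P)-LmB-L\Phi .$$
Dividing by $L$ and combining with (7) gives
$$2\Phi\ge\tfrac12dA-mB. \tag{8}$$

**Step 6: action $0$ is offered often.** By flow balance, workers enter action $0$ at total expected rate $\Phi/2$. Workers who are offered $0$ contribute at most $A\,\mathbb E[V]$. Workers with no offer contribute at most $8mD$. A worker with a nonzero action who is offered $1$ owns $\chi$. There is at most one such worker, and it contributes at most $\max(B,C)$. By (8) and (6),
$$\mathbb E[V]\ge\frac d8-\frac{mB/4+8mD+\max(B,C)}A\ge\frac m{1024}-10\varepsilon m\ge\frac m{2048}.$$
This proves (5). ∎

The remaining protocols either never accept an offer or are noisy enough that no memory is needed.

**Lemma 4.** *If (6) fails, there is a game satisfying (5).*

*Proof.* Take $K=\lfloor\varepsilon m/16\rfloor\ge\varepsilon m/32$ workers, numbered $1,\dots,K$. When the workers are *open*, worker $j$ is offered $0$ if no lower-numbered worker plays $0$, and has no offer otherwise. At most one worker is then paid. Let $\mathcal E$ be the event that no worker plays $0$. On the event $\mathcal E\cap\{\text{open}\}$ we have $V\ge K$. Since $K/24\ge2^{-25}m$, it suffices to give this event probability at least $1/24$ while keeping $S\le2$.

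Two of the cases use a *timer*, adapted from the modular-sum construction in [1]. It consists of $m$ further agents, indexed by $\mathbb Z_m$, whose actions sum to $\tau\in\mathbb Z_m$. Timer agent $i$ is offered the unique action that makes $\tau=i$, so exactly one timer agent is paid. A change of $\tau$ from $x$ to $y$ is made by agent $y$ at rate $A$, by agent $x$ at rate $B$, and by each other timer agent at rate $C$. Its total rate is
$$\gamma=A+B+(m-2)C .$$
If $A>0$, then $\tau$ is uniform under every stationary distribution.

*Case 1: $A=0$.* Keep the workers always open. The set $\mathcal E$ is closed, so it supports a stationary distribution.

In the other cases $A>0$, and we use any stationary distribution.

*Case 2: $D>\varepsilon A$.* Add a timer and fix $J\subset\mathbb Z_m$ of size $\lfloor m/2\rfloor$. The workers are open when $\tau\in J$ and have no offers otherwise. Worker $j$ enters $0$ at rate at most $\max(A,D)\le D/\varepsilon$. When $\tau\notin J$, it leaves $0$ at rate $(m-1)D$. Flow balance gives
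$$\Pr(a_j=0,\ \tau\notin J)\le\frac1{\varepsilon(m-1)}.$$
A union bound then gives $\Pr(\mathcal E,\ \tau\notin J)\ge1/4$. The event $\mathcal E\cap\{\tau\in J\}$ is therefore entered at expected rate at least $|J|\gamma/4\ge m\gamma/12$. From each of its states, it is left at rate at most $m\gamma+KA\le2m\gamma$. Its probability is at least $1/24$.

*Case 3: $D\le\varepsilon A$ and $B>\varepsilon A$.* Keep the workers always open. Each enters $0$ at rate at most $A$. The lowest-numbered worker at $0$ leaves it at rate $(m-1)B$. The probability that $j$ is this worker is thus at most $1/(\varepsilon(m-1))$. Summing over $j$ gives $\Pr(\mathcal E)\ge3/4$.

*Case 4: $B,D\le\varepsilon A$ and $C>\varepsilon mA$.* Add a timer. When $\tau=j\in\{1,\dots,K\}$, worker $j$ is offered $1$ and the other workers have no offers. For all other values of $\tau$, the workers are open.

Fix $j$, and put $p=\Pr(a_j=0)$ and $p'=\Pr(a_j=0,\ \tau=j)$. Flow balance for the latter event gives
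$$\gamma(p-p')\le\big((m-1)\gamma+A+(m-2)C\big)p'\le m\gamma p',$$
so $p'\ge p/(m+1)$. Worker $j$ therefore leaves $0$ at expected rate at least $(m-2)Cp'\ge Cp/2$. Since $D\le A$ and $B\le C$, it enters $0$ at expected rate at most $A+C/m\le2C/(\varepsilon m)$. Hence $p\le4/(\varepsilon m)$, and
$$\Pr(\mathcal E\cap\{\text{open}\})\ge1-\frac{4K}{\varepsilon m}-\frac Km\ge\frac12 .$$
These four cases cover every failure of (6). ∎

## V. Sink Equilibria from Best Responses

The entropy argument also applies to agents that only play best responses. Let
$$\Gamma_i(a)=\max_yU_i(y,a_{-i})-U_i(a).$$
In the *gain-clocked best response process*, agent $i$ revises at rate $\Gamma_i(a)$ and chooses uniformly from $\mathrm{Br}_i(a)$.

**Proposition 5.** *Let $G$ be budgeted and $(\lambda,\mu)$-smooth, with at most $m$ actions per agent. Under the gain-clocked best response process,*
$$\mathrm{PoSE}(G)\ge\frac{\lambda}{\mu+m-1}.$$
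*Moreover, every sink equilibrium of the uniform best response process has a joint action in its support with welfare at least $\lambda W^*/(\mu+m-1)$.*

*Proof.* We have $\sum_bq(a,b)=\sum_i\Gamma_i(a)\ge\lambda W^*-\mu W(a)$. A move of agent $i$ from $b$ to $a$ has positive rate only if $a_i$ is a best response, and its rate is then at most $U_i(a)-U_i(b)\le U_i(a)$. Hence $\sum_bq(b,a)\le(m-1)W(a)$. Lemma 2, with $c\equiv1$ and a stationary initial law, proves the first claim.

The support of a sink equilibrium of the uniform process is closed under the gain-clocked process. It therefore carries a sink equilibrium of the latter, which proves the second claim. ∎

Konda, Chandan and Marden [4] proved that every better response sink of a smooth game contains a joint action with welfare at least $(\lambda/\mu)W^*$. Proposition 5 gives a counterpart for best response sinks of budgeted games, with a loss that depends on the number of actions but not on the number of agents.

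## VI. Conclusion

Smoothness controls the welfare of non-convergent play when agents react in proportion to their gains. Bounds certified by the agents' proposal distributions carry over exactly. On the class of all budgeted smooth games with $\mu>\lambda>0$, the best guarantee of a neutral memoryless protocol has order $(\ln m)/m$, and the gain process attains it for any number of agents. The hard games in Theorem 3 are not claimed to have submodular welfare, so we leave open whether valid utility games allow a better dependence on $m$. It is also open how much internal memory agents need to overcome this barrier.

## Appendix

*Proof of Proposition 1.* Define
$$\tilde U_i(a)=\sum_{j:\,a_j\ne a_i}(w^i_{ij}+w^i_{ji}).$$
The difference $U_i-\tilde U_i$ does not depend on $a_i$, so both families of utilities generate the same gain process. The bounds on the estimates give $\sum_i\tilde U_i(a)\le2W(a)/\alpha$. A uniformly random channel differs from any given channel with probability $1-1/k$, so
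$$\sum_i\tilde U_i(\nu_i,a_{-i})\ge2\alpha\Big(1-\frac1k\Big)\sum_{j\ne l}w_{jl}\ge2\alpha\Big(1-\frac1k\Big)W^* .$$
Applying (3) to the utilities $\tilde U_i$ gives $\mathbb E_\sigma[W]\ge\alpha^2(1-1/k)W^*$. ∎

*Proof of Proposition 2.* We use a discrete version of the usual random-bid deviation [14]. Number the agents so that $v_1\ge\dots\ge v_n$, which gives $W^*\le\sum_i\theta_iv_i$. Fix $a$, and let $b_i$ be its $i$th highest bid. The revenue is $\sum_i\theta_ib_i=W(a)-S(a)$.

By bidding $y>b_i$, agent $i$ obtains slot $i$ or a better one, and hence utility at least $\theta_i(v_i-y)$. Every bid gives nonnegative utility. The average of $v_i-y$ over the $v_i-1$ available bids is $v_i/2$. At most $b_i$ of these bids satisfy $y\le b_i$, and each contributes at most $1$ to the average. Therefore $U_i(\nu_i,a_{-i})\ge\theta_i(v_i/2-b_i)$. Summing over $i$,
$$\sum_i\big(U_i(a)-U_i(\nu_i,a_{-i})\big)\le W(a)-\tfrac12W^* .$$
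The game is $(1/2,1)$-smooth with respect to $\nu$, and Theorem 1 applies. ∎
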